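# Lower Bounds on the Linear Convergence Rate of Proximal Generalized ADMM for Semialgebraic Convex Programs with a Unique KKT Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal generalized ADMM (p-GADMM) converges linearly when the inverse KKT mapping is calm. For a large calmness modulus $\lambda$, the factor obtained by Wang & Xiao is $1-\Theta(\lambda^{-2})$. We ask how far it can be improved on an individual problem, by a finer analysis or by a better relaxation factor $\rho$. Suppose that the objectives are semialgebraic, the KKT point is unique, and the proximal terms are positive definite. Let $d$ be the number of primal and dual variables, and let $r(\rho)$ be the asymptotic convergence factor from the worst starting point. We prove that every such problem satisfies $1-r(\rho)\le 2^{O(d)}/\lambda$, up to a constant determined by the scaling of the linear data. We also prove that passing between two fixed relaxation factors changes $1-r$ by a factor of at most $2^{O(d)}$. We then construct piecewise linear-quadratic problems which show that both exponentials are necessary. In contrast, for a locally affine iteration the first constant is $O(d)$, and over-relaxation gains less than a factor of two.

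## 1 Introduction

Let $\mathcal X,\mathcal Y,\mathcal Z$ be Euclidean spaces of total dimension $d$. We study the problem
$$
\min\ f(y)+g(z)\qquad\text{s.t.}\quad \mathcal A^*y+\mathcal B^*z=c, \tag{1.1}
$$
where $f,g$ are closed proper convex functions and $\mathcal A:\mathcal X\to\mathcal Y$, $\mathcal B:\mathcal X\to\mathcal Z$ are linear. For $\sigma>0$, its augmented Lagrangian is
$$
\mathcal L_\sigma(y,z;x)=f(y)+g(z)-\langle x,\mathcal A^*y+\mathcal B^*z-c\rangle+\tfrac\sigma2\|\mathcal A^*y+\mathcal B^*z-c\|^2 .
$$

The alternating direction method of multipliers (ADMM) minimizes $\mathcal L_\sigma$ over one block at a time. Eckstein & Bertsekas [5] equipped it with a relaxation factor $\rho\in(0,2)$. Xiao, Chen & Li [19] added proximal terms centered at the relaxed points. With $\omega=(y,z,x)$, their method p-GADMM reads
$$
\begin{cases}
y^k=\arg\min_y\ \mathcal L_\sigma(y,\tilde z^k;\tilde x^k)+\frac12\|y-\tilde y^k\|_{\mathcal S}^2,\\
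x^k=\tilde x^k-\sigma(\mathcal A^*y^k+\mathcal B^*\tilde z^k-c),\\
z^k=\arg\min_z\ \mathcal L_\sigma(y^k,z;x^k)+\frac12\|z-\tilde z^k\|_{\mathcal T}^2,\\
\tilde\omega^{k+1}=\tilde\omega^k+\rho(\omega^k-\tilde\omega^k).
\end{cases}\tag{1.2}
$$
Following the analysis of semi-proximal ADMM by Han, Sun & Zhang [8], Wang & Xiao [18] derived an eventual Q-linear rate for (1.2) under calmness, with $\mathcal S,\mathcal T\succ0$. Their factor differs from one by an amount of order $\lambda^{-2}$, where $\lambda$ is the calmness modulus.

Three kinds of converse to such estimates are known.

First, linear rates have been shown to be tight over classes of problems. See Giselsson & Boyd [6] and Nishihara et al. [13] for relaxed ADMM, and Gu & Yang [7] for the relaxed proximal point algorithm. These results exhibit a slow member of a class, and they do not restrict the rate on the other members.

Second, linear convergence that is *uniform* near a solution implies an error bound. See Luke, Teboulle & Thao [11] and, for the primal-dual hybrid gradient method, Jiang [9]. The resulting estimates involve the uniform constants. They do not bound an eventual rate, which may set in after a long transient.

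Third, when the iteration is locally affine, the eventual rate is a spectral radius. A sharp resolvent inequality of Davies & Simon [4] then shows that its distance from one is $O(d/\lambda)$. The effect of relaxation can also be read from the eigenvalues, as in [1]. However, calmness also covers degenerate solutions, at which the iteration has no linearization.

This paper treats such solutions. For semialgebraic problems with a unique KKT point and $\mathcal S,\mathcal T\succ0$, Theorem 3.1 gives
$$
1-r(\rho)\le 2^{32d+2}\,\frac{\kappa\rho}{\lambda},
\qquad
1-r(\rho)\le \frac{2^{32d+10}\rho}{\rho'(2-\rho')}\,\bigl(1-r(\rho')\bigr).
$$
Here $r$ is the asymptotic factor from the worst starting point, and $\kappa$ does not depend on $f$, $g$ or $d$. The first inequality is a nonsmooth counterpart of the Davies–Simon bound. Theorem 4.1 shows that exponential dependence on $d$ is necessary in both inequalities, already for the piecewise linear-quadratic problems covered by the corollary of [18].

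Section 2 collects preliminaries. Section 3 proves the lower bounds on $r$, and Section 4 constructs the examples. Section 5 concludes the paper.

## 2 Preliminaries

This section rewrites p-GADMM as a fixed-point iteration and relates its residual to the calmness modulus.

### 2.1 Notations and basic concepts

For a closed convex set $C$, we write $\Pi_C$, $\mathcal N_C$ and $\iota_C$ for its projection, normal cone and indicator function. Homogeneity always refers to positive scalars, and is of degree one unless stated otherwise. The KKT points of (1.1) are the zeros of the maximal monotone operator
$$
\mathcal K(\omega)=\bigl(\partial f(y)-\mathcal Ax,\ \partial g(z)-\mathcal Bx,\ \mathcal A^*y+\mathcal B^*z-c\bigr).
$$

**Assumption 2.1.** The functions $f,g$ are semialgebraic, (1.1) has a unique KKT point $\bar\omega$, and $\mathcal S,\mathcal T\succ0$.

Piecewise linear-quadratic, second-order cone and semidefinite programs all have semialgebraic data. Define the self-adjoint operator $\mathcal M\succ0$ by
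$$
\|\omega\|_{\mathcal M}^2=\|y\|_{\mathcal S}^2+\|z\|_{\mathcal T}^2+\sigma^{-1}\|x-\sigma\mathcal B^*z\|^2 .
$$
The optimality conditions of (1.2) say that $0\in\mathcal K(\omega^k)+\mathcal M(\omega^k-\tilde\omega^k)$. This gives the known proximal point form (see [17])
$$
\tilde\omega^{k+1}=F_\rho(\tilde\omega^k),\qquad F_\rho=(1-\rho)I+\rho J,\qquad J=(\mathcal M+\mathcal K)^{-1}\mathcal M .
$$
In the $\mathcal M$-norm, $J$ is firmly nonexpansive. Hence $I-J$ and $F_\rho$, $0<\rho\le2$, are nonexpansive, and
$$
\|F_\rho\omega-\bar\omega\|_{\mathcal M}^2\le\|\omega-\bar\omega\|_{\mathcal M}^2-\rho(2-\rho)\|\omega-J\omega\|_{\mathcal M}^2. \tag{2.1}
$$
For $\rho\in(0,2)$ the iterates converge to $\bar\omega$ from every starting point [5]. We define
$$
r(\rho)=\sup_{\tilde\omega^0\in\mathcal Y\times\mathcal Z\times\mathcal X}\ \limsup_{k\to\infty}\|\tilde\omega^k-\bar\omega\|^{1/k}.
$$
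This number does not depend on the norm. If every sequence eventually satisfies a Q-linear estimate with factor $q$ in some norm, then $q\ge r(\rho)$. The same holds for the augmented vectors of [18], since $\tilde\omega^k$ is an affine function of two consecutive ones.

A bounded semialgebraic function of one variable has one-sided limits. Therefore
$$
J'(u)=\lim_{t\downarrow0}t^{-1}\bigl(J(\bar\omega+tu)-\bar\omega\bigr)
$$
exists. The convergence is uniform on bounded sets because the quotients are equi-Lipschitz. The map $J'$ is homogeneous and firmly nonexpansive, but it need not be linear. We put $F'_\rho=(1-\rho)I+\rho J'$.

### 2.2 The calmness modulus

The KKT mapping and the calmness modulus of its inverse are
$$
\mathcal R(\omega)=\begin{pmatrix}y-\operatorname{Prox}_f(y+\mathcal Ax)\\ z-\operatorname{Prox}_g(z+\mathcal Bx)\\ \mathcal A^*y+\mathcal B^*z-c\end{pmatrix},
\qquad
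\lambda=\limsup_{\omega\to\bar\omega}\frac{\|\omega-\bar\omega\|}{\|\mathcal R(\omega)\|}.
$$
In [18] this mapping is padded with two zero blocks. We also use
$$
\lambda_J=\limsup_{\omega\to\bar\omega}\frac{\|\omega-\bar\omega\|_{\mathcal M}}{\|\omega-J\omega\|_{\mathcal M}}\ \ge 1 .
$$
Since $\|\mathcal R(J\omega)\|\le\|\mathcal M(\omega-J\omega)\|$, the condition $\lambda<\infty$ implies $\lambda_J<\infty$. Then (2.1) gives the familiar estimate $r(\rho)^2\le1-\rho(2-\rho)\lambda_J^{-2}<1$.

For the reverse comparison, we measure the scaling of the linear data by
$$
\Gamma=\max\bigl\{\sigma,\sigma^{-1},\|\mathcal A\|,\|\mathcal B\|,\|\mathcal S\|,\|\mathcal T\|,\|(\mathcal S+\sigma\mathcal{AA}^*)^{-1}\|,\|(\mathcal T+\sigma\mathcal{BB}^*)^{-1}\|\bigr\}.
$$

**Proposition 2.1.** *Under Assumption 2.1, $\lambda\le\kappa\lambda_J$, where $\kappa$ depends only on $\Gamma$.*

*Proof.* The inclusion $(h_1,h_2,h_3)\in(\mathcal M+\mathcal K)\omega$ is solved successively by
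$$
\begin{aligned}
y&=(\partial f+\mathcal S+\sigma\mathcal{AA}^*)^{-1}\bigl(h_1+\sigma\mathcal A(h_3+c)\bigr),\\
x&=\sigma(h_3+c-\mathcal A^*y),\\
z&=(\partial g+\mathcal T+\sigma\mathcal{BB}^*)^{-1}(h_2+2\mathcal Bx).
\end{aligned}
$$
So $(\mathcal M+\mathcal K)^{-1}$ has a Lipschitz constant $\ell$ that depends only on $\Gamma$.

Write $\mathcal R(\omega)=(R_1,R_2,R_3)$ and $\omega'=(y-R_1,z-R_2,x)$. Then
$$
(R_1,\ R_2,\ R_3-\mathcal A^*R_1-\mathcal B^*R_2)\in\mathcal K(\omega'),
$$
whence $\|\omega'-J\omega'\|\le\ell(1+2\Gamma)\|\mathcal R(\omega)\|$. If $\lambda_J<\infty$, then as $\omega\to\bar\omega$,
$$
\|J\omega'-\bar\omega\|\le\ell\|\mathcal M(\omega'-\bar\omega)\|\le\ell\|\mathcal M\|(\lambda_J+o(1))\|\omega'-J\omega'\|.
$$
The triangle inequality gives $\lambda\le1+\ell(1+2\Gamma)(1+\ell\|\mathcal M\|\lambda_J)$. The claim follows because $\lambda_J\ge1$. ∎

## 3 Lower bounds on the linear convergence rate

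The main step is to show that a sequence which starts slowly cannot become much faster. Otherwise it would pass through many time scales, and the directions belonging to different scales would make nearly right or obtuse angles. There is room for only $O(d)$ such directions.

The choice of indices below is in the spirit of the Pliss lemma. The counting step is an approximate form of Rankin's bound for vectors with pairwise nonpositive inner products.

**Lemma 3.1.** *Let $F$ be a nonexpansive map of a $d$-dimensional Euclidean space with $F(0)=0$. Suppose that $F$ has a directional derivative $D$ at $0$, and that $\|D^Hu\|\ge\frac12$ for a unit vector $u$ and an integer $H\ge1$. Then, for all $w$ in a nonempty open set,*
$$
\limsup_{k\to\infty}\|F^kw\|^{1/k}\ge1-2^{32d}/H .
$$

*Proof.* We may assume $H\ge2^{32d}$. Let $\eta\in(0,0.1)$ be small, depending only on $d$. Choose $\delta>0$ such that
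$$
\|F^nw-D^nw\|\le\eta\|w\|\qquad(n\le H,\ \|w\|<\delta). \tag{3.1}
$$
The set $\{w:\|w\|<\delta,\ \|F^Hw\|>e^{-1}\|w\|\}$ is open and nonempty. Take $w_0$ in it, and put
$$
w_k=F^kw_0,\qquad \phi(k)=\log(\|w_0\|/\|w_k\|)\in[0,\infty].
$$
Then $\phi$ is nondecreasing and $\phi(H)\le1$.

Let $L_0=\lceil H/2^{32d}\rceil$ and $L_i=256^iL_0$ for $0\le i<4d$, so that $L_i\le H/3$. It suffices to prove $\liminf\phi(k)/k\le1/L_0$. Suppose that this fails.

*Step 1: one direction for each scale.* Fix $L=L_i$. The sequence $\phi(j)-j/L$ tends to infinity, so it has a minimizer $m$. Comparison with $j=H$ gives $m\ge H-L\ge2L$.

Let $k$ maximize $\phi(j)-2j/L$ over $m-2L\le j\le m$. The two extremal properties give
$$
2(k-m+2L)/L\le\phi(k)-\phi(m-2L)\le\phi(m)-\phi(m-2L)\le2,
$$
so $k\le m-L$. The maximality of $k$ and the minimality of $m$ now yield, respectively,
$$
\begin{aligned}
\phi(k+n)-\phi(k)&\le 2n/L&&(0\le n\le L),\\
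\phi(k+n)-\phi(k)&\ge n/L-2&&(n\ge0).
\end{aligned}\tag{3.2}
$$
Put $u_i=w_k/\|w_k\|$.

*Step 2: angles between scales.* For unit vectors $v,v'$ and $t>0$, homogeneity and nonexpansiveness give $\|tD^nv-D^nv'\|\le\|tv-v'\|$. Hence
$$
2t\bigl(\langle v,v'\rangle-\langle D^nv,D^nv'\rangle\bigr)\le t^2(1-\|D^nv\|^2)+1.
$$
Optimizing over $t$, we obtain
$$
\langle v,v'\rangle\le\sqrt{1-\|D^nv\|^2}+\|D^nv'\|.
$$
For $h=j-i>0$, take $v=u_j$, $v'=u_i$ and $n=5hL_i\le L_j$. By (3.1) and (3.2),
$$
\langle u_i,u_j\rangle\le\sqrt{20h}\,16^{-h}+e^{2-5h}+\sqrt{2\eta}+\eta. \tag{3.3}
$$
The sum of the first two terms over all $h\ge1$ is less than $0.4$.

*Step 3: counting.* Write the Gram matrix of the $4d$ vectors $u_i$ as $I+P-N$, where $P$ and $N$ are the entrywise positive and negative parts of its off-diagonal part. For small $\eta$, (3.3) shows that all row sums of $P$ are less than one. Thus $\|P\|<1$.

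A Gram matrix is positive semidefinite, so $N\preceq I+P\prec2I$. Since $N$ is symmetric and entrywise nonnegative, the Perron–Frobenius theorem gives $\|N\|<2$. The Gram matrix therefore has norm less than $4$, rank at most $d$, and trace $4d$. This is impossible. ∎

To compare relaxation factors we use a discrete form of Chernoff's $\sqrt n$-lemma, whose nonlinear version is due to Miyadera & Oharu [12]. We include the short proof.

**Lemma 3.2.** *Under Assumption 2.1, let $\rho\in(0,2)$, let $j\ge1$ be an integer, and let $m=\lceil2j/\rho\rceil$. Then, for every $u$,*
$$
\|(F'_\rho)^mu-(F'_2)^ju\|_{\mathcal M}\le2\sqrt{3j}\,\|u-J'u\|_{\mathcal M}.
$$

*Proof.* Put $\theta=\rho/2$ and $\delta=2\|u-J'u\|_{\mathcal M}$. Denote the left-hand side, for arbitrary $m,j\ge0$, by $a_{m,j}$. Since $F'_\rho=(1-\theta)I+\theta F'_2$,
$$
a_{m,j}\le(1-\theta)a_{m-1,j}+\theta a_{m-1,j-1},\qquad a_{0,j}\le j\delta,\qquad a_{m,0}\le m\theta\delta .
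$$
By induction, $a_{m,j}\le\delta\,\mathbb E|X-j|$, where $X$ is binomial with parameters $(m,\theta)$. For the stated $m$ we have $j\le m\theta<j+1$, so $\mathbb E(X-j)^2\le j+2\le3j$. ∎

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $\kappa$ be as in Proposition 2.1. Then, for all $\rho,\rho'\in(0,2)$,*
$$
1-r(\rho)\le2^{32d+2}\,\frac{\kappa\rho}{\lambda}, \tag{3.4}
$$
*with the convention $1/\infty=0$, and*
$$
1-r(\rho)\le\frac{2^{32d+10}\rho}{\rho'(2-\rho')}\,\bigl(1-r(\rho')\bigr). \tag{3.5}
$$

*Proof.* Translate $\bar\omega$ to the origin and use the $\mathcal M$-norm throughout.

By compactness there is a unit vector $u$ with $\|u-J'u\|=1/\lambda_J$. The step lengths of a nonexpansive iteration do not increase, so
$$
\|(F'_\rho)^Hu\|\ge1-H\rho/\lambda_J .
$$
If $2\rho\le\lambda_J<\infty$, Lemma 3.1 with $H=\lfloor\lambda_J/(2\rho)\rfloor$ gives $1-r(\rho)\le2^{32d+2}\rho/\lambda_J$. This inequality is trivial if $\lambda_J<2\rho$. If $\lambda_J=\infty$, it follows by letting $H\to\infty$. Proposition 2.1 now gives (3.4).

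For (3.5), note that $\|F_\rho w\|\ge(1-\rho)\|w\|$, and hence
$$
1-r(\rho)\le\rho. \tag{3.6}
$$
We may therefore assume $r(\rho')\ge\frac12$. Take $\gamma>-\log r(\rho')$ and put $\beta=\gamma/(\rho'(2-\rho'))$. We claim that
$$
1-r(\rho)\le500\cdot2^{32d}\rho\beta. \tag{3.7}
$$
By (3.6), only the case $\beta\le1/500$ needs proof. Set
$$
j=\lfloor1/(500\beta)\rfloor,\qquad m=\lceil2j/\rho\rceil,\qquad m'=\lceil2j/\rho'\rceil.
$$

Some orbit $w_k\to0$ of $F_{\rho'}$ has $\limsup\|w_k\|^{1/k}>e^{-\gamma}$. Infinitely many $k$ then satisfy both
$$
\|w_{k+1}\|\ge e^{-\gamma}\|w_k\|\qquad\text{and}\qquad\|w_{k+m'}\|\ge e^{-\gamma m'}\|w_k\|.
$$
Otherwise, chaining the reverse inequalities would give $\limsup\|w_k\|^{1/k}\le e^{-\gamma}$.

Let $u$ be a cluster point of $w_k/\|w_k\|$ along these indices. The first inequality and (2.1) give $\|u-J'u\|^2\le2\beta$. The second gives $\|(F'_{\rho'})^{m'}u\|\ge1-\gamma m'\ge1-8\beta j$. Applying Lemma 3.2 to both $\rho$ and $\rho'$, we obtain
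$$
\|(F'_\rho)^mu\|\ge1-8\beta j-4\sqrt{6\beta j}>\tfrac12 .
$$
Since $m\ge1/(500\rho\beta)$, Lemma 3.1 proves (3.7). Finally, let $\gamma\downarrow-\log r(\rho')\le2(1-r(\rho'))$. ∎

Much better constants are available if $J$ is affine near $\bar\omega$. Davies & Simon [4, Theorem 1] proved that a $d\times d$ contraction $A$ with $1\notin\operatorname{spec}A$ satisfies
$$
\operatorname{dist}(1,\operatorname{spec}A)\,\|(I-A)^{-1}\|\le\cot\frac{\pi}{4d}.
$$
With $A=F'_\rho$, this replaces $2^{32d+2}$ in (3.4) by $4d/\pi$. Moreover, in this case
$$
r(\rho)=\max\{|1-\rho\mu|:\mu\in\operatorname{spec}(I-J')\}
$$
is convex in $\rho$ and equals one at $\rho=0$. So $1-r(\rho)\le\rho(1-r(1))$ for $\rho\ge1$. The next section shows that both improvements fail without local affinity.

## 4 Sharpness of the exponential dependence

We first build a saddle flow in which slowly decaying coordinates vanish one after another. Each set of three additional coordinates multiplies the final decay rate by $3/2$. A rotating pair of coordinates decides, according to the value of $\rho$, whether this process must take place. We then realize the flow by p-GADMM.

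### 4.1 A saddle function

Fix $n\ge1$ and disjoint nonempty compact sets $I_{\rm f},I_{\rm s}\subset(0,2)$. These will be the fast and the slow relaxation factors. Write the points of $\mathbb R^{3n+4}$ as
$$
w=(u,v,s,\ t_0,\ p_1,q_1,\ t_1,\ \dots,\ p_n,q_n,\ t_n).
$$
The coordinates $u,s,p_i,q_i$ are called *primal* and span a subspace $V$. The coordinates $v,t_i$ are called *dual*. Convex-concave means convex in the primal and concave in the dual coordinates. We write $\widehat\nabla$ for the gradient with the signs of the dual components reversed. Let $C$ be the cone on which all coordinates except $u,v$ are nonnegative.

For $(p,q,t)\in\mathbb R^3_+$, put $\alpha=\sqrt{p^2+q^2}$ and, when $\alpha>0$, $m=1-p/(3\alpha)$. Define
$$
Q(p,q,t)=\begin{cases}\frac12m(\alpha^2-t^2),&t<\alpha,\\[1mm] \frac12(\alpha^2-t^2)+\frac13p(t-\alpha),&t\ge\alpha.\end{cases}
$$
Subscripts on $Q$ denote derivatives, and $Q_\alpha=(pQ_p+qQ_q)/\alpha$.

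**Lemma 4.1.** *The function $Q$ has a Lipschitz gradient on $\mathbb R_+^3$. It is strongly convex in $(p,q)$ and strongly concave in $t$. For $\alpha>0$ the following hold.*

*(a) If $t\le\alpha$, then $Q_\alpha=m\alpha$ and $Q_t=-mt$.*

*(b) If $t\ge\alpha$, then $Q_t+Q_\alpha=-m(t-\alpha)$ and $Q_q=mq$.*

*(c) $Q_\alpha\ge0$, $\ \alpha Q_t+tQ_\alpha\ge0$, and $\ \alpha Q_\alpha-tQ_t\ge\frac23(\alpha^2+t^2)$.*

*(d) $Q_q(p,0,t)=0$ and $Q_p(p,q,0)\le\frac23p$.*

*Proof.* The two expressions for $Q$ differ by $p(\alpha-t)^2/(6\alpha)$, so $Q$ is $C^1$. Their second derivatives are bounded on the respective regions, so $\nabla Q$ is Lipschitz. Also $Q_{tt}\le-\frac23$.

Put $p=\alpha\cos\varphi$, $q=\alpha\sin\varphi$ and $k=1+t^2/\alpha^2$. In the polar frame, the Hessians in $(p,q)$ on the two regions are
$$
I-\frac16\begin{pmatrix}2\cos\varphi&-k\sin\varphi\\-k\sin\varphi&k\cos\varphi\end{pmatrix},
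\qquad
I-\frac13\begin{pmatrix}2\cos\varphi&-\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}.
$$
Since $k\le2$ on the first region, both subtracted matrices have absolute row sums at most $\sqrt5/3<1$. This proves strong convexity.

Part (a) is immediate. For $t\ge\alpha$,
$$
Q_\alpha=\alpha+\frac{p(t-2\alpha)}{3\alpha},\qquad Q_t=-t+\frac p3,\qquad Q_q=mq.
$$
These formulas give (b), $Q_\alpha\ge0$, and
$$
\alpha Q_t+tQ_\alpha=\frac{p(t-\alpha)^2}{3\alpha},\qquad \alpha Q_\alpha-tQ_t=\alpha^2+t^2-\tfrac23p\alpha .
$$
Together with (a), this proves (c). Finally, the formula for $Q$ is even in $q$, and $Q_p(p,q,0)=p-\frac16(\alpha+p^2/\alpha)\le\frac23p$. ∎

We divide the coordinates into groups. Group $0$ is $(u,v,s)$, group $2i+1$ is $t_i$, and group $2i$ is $(p_i,q_i)$ for $i\ge1$. Let $\alpha_j$ be the Euclidean norm of group $j$. Let $\ell_j$ be the sum of all coordinates in the groups after $j$.

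For group $0$, put $R=\sqrt{u^2+v^2}$ and $\theta=R/s$. The function $\Theta(\theta)=\theta^4(1+\theta^2)^{-3/2}$ is an increasing bijection of $[0,\infty)$. Choose a smooth function $\chi$ with values in $[0,4]$ and compact support in $(0,\infty)$ such that
$$
\chi=0\ \text{ near }\Theta^{-1}(I_{\rm f}),\qquad \chi=4\ \text{ near }\Theta^{-1}(I_{\rm s}).
$$
Define
$$
E=\frac{3s^2+u^2-v^2}{2}-\frac{R^2s}{\alpha_0}-R^2\int_\theta^\infty\frac{\chi(\xi)}{\xi^3}\,d\xi-\frac{2(u^2-v^2)}{\theta^4}\int_0^\theta\chi(\xi)\xi^3\,d\xi .
$$
Both integrals are constant for small $\theta$, where the second one vanishes, and for large $\theta$. Hence $E$ is smooth on $\{s\ge0\}\setminus\{0\}$. It is homogeneous of degree two, so its gradient is Lipschitz. Fix $a\in(0,\frac14]$ so small that
$$
P=\tfrac12(u^2+s^2-v^2)+aE
$$
is strongly convex-concave.

Finally, put $\mu_i=(3/2)^i$ and
$$
\Lambda_0=\int_{-1}^1\bigl|\xi s+\sqrt{1-\xi^2}\,u\bigr|\,d\xi,\qquad \Lambda_{2i+1}=-t_i,\qquad\Lambda_{2i}=p_i+q_i\quad(i\ge1).
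$$
For coupling constants $b_j\in[0,\bar b]$, where $0<\bar b\le1$, define on $C$
$$
L=P-\tfrac12t_0^2+\sum_{i=1}^n\mu_iQ(p_i,q_i,t_i)+\sum_{j=0}^{2n}b_j\Lambda_j\ell_j. \tag{4.1}
$$
From now on, $K$ denotes constants that depend only on $n,\chi,a$.

For small $\bar b$, the function $L$ is convex-concave. Indeed, the uncoupled part is strongly convex-concave, and the couplings with $j\ge1$ are quadratic forms. The product $\Lambda_0\ell_0$ is affine in the dual coordinates. Since $\Lambda_0$ is convex and Lipschitz and $\ell_0\ge0$ is linear, this product violates midpoint convexity between $w$ and $w'$ by at most $K\|w-w'\|^2$.

The function $\Lambda_0$ is a norm in $(u,s)$ and is differentiable when $(u,s)\ne0$. At $(u,s)=0$ we use the subgradient $0$ in place of its gradient. With this convention, $G=\widehat\nabla L$ is monotone and homogeneous on $C$, and $\|G(w)\|\le K\|w\|$.

### 4.2 The averaged flow

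Let $\Omega w=\widehat\nabla(uv)=(v,-u,0,\dots,0)$. Let $U_\varphi=e^{\varphi\Omega}$ be the corresponding rotation of the $(u,v)$-plane. Consider
$$
\dot w\in-G_\rho(w)-\mathcal N_C(w),\qquad
G_\rho(w)=\frac1{2\pi}\int_0^{2\pi}U_\varphi G(U_{-\varphi}w)\,d\varphi-a(2-\rho)\Omega^2w. \tag{4.2}
$$
The last term damps $(u,v)$. It will arise from the relaxation step.

The average is computed from three facts.

- The rotational average of $\Lambda_0$ is $\frac1{2\pi}\int_{\mathbb S^2}|\langle\xi,(u,v,s)\rangle|\,dS(\xi)=\alpha_0$. Also $\widehat\nabla\Lambda_0=\nabla\Lambda_0$.
- A function $k(R,s)$ contributes $0$ to the averaged $(u,v)$-component and $k_s$ to the $s$-component.
- A function $(u^2-v^2)k(R,s)$ contributes $(2k+\frac12Rk_R)(u,v)$ and $0$, respectively.

In particular, the two integral terms of $E$ together contribute $-\chi(\theta)(u,v,s)$. While $\alpha_0>0$, we therefore have
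$$
\begin{aligned}
\dot R&=-\bigl(1+a(3-\chi-\rho)+b_0\ell_0/\alpha_0\bigr)R,\\
\dot s&=-\bigl(1+a(3-\chi)+b_0\ell_0/\alpha_0\bigr)s+aR^4/\alpha_0^3 .
\end{aligned}
$$
In that case $s>0$ at positive times, and
$$
\dot\theta=a\theta\bigl(\rho-\Theta(\theta)\bigr),\qquad
\dot\alpha_0=-\bigl(1+a(\psi-\chi)\bigr)\alpha_0-b_0\ell_0, \tag{4.3}
$$
where $\psi=3-\rho R^2/\alpha_0^2-R^4s/\alpha_0^5\in[0,3]$.

The field $G_\rho$ is locally Lipschitz where $\alpha_0>0$. It is Lipschitz on $C\cap\{\alpha_0=0\}$, where its group $0$ component vanishes. The existence theorem for Lipschitz perturbations of maximal monotone operators [3, Chapter III] thus gives a global solution of (4.2): solve until $\alpha_0$ vanishes, and then continue with $\alpha_0=0$.

By monotonicity the solution is unique. The flow $\Phi^\rho_\tau$ is nonexpansive, homogeneous, and jointly continuous in the starting point, $\rho$ and $(b_j)$. The normal term acts only on zero coordinates. Hence, almost everywhere, its norm is at most $\|G_\rho(w)\|$, and $\|\dot w\|\le K\|w\|$. All differential relations below hold almost everywhere.

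**Lemma 4.2.** *For every sufficiently small $\bar b>0$ there are $b_0,\dots,b_{2n}\in(0,\bar b]$ and $\tau_*>0$ such that*
$$
\|\Phi^\rho_\tau w\|\le e^{-\mu_n(\tau-\tau_*)}\|w\|\qquad(\rho\in I_{\rm f},\ w\in C,\ \tau\ge\tau_*).
$$

*Proof.* Let $C_j\subset C$ be the cone on which groups $0,\dots,j-1$ vanish. On $C_j$, the couplings with index below $j$ do not act on the remaining coordinates. For $j\le2n$, a trajectory in $C_j$ satisfies
$$
\dot\alpha_j\le-b_j\ell_j\qquad\text{while }\alpha_j>0. \tag{4.4}
$$
For $j=0$ this follows from (4.3), and for $j=2i>0$ from $Q_\alpha\ge0$. For $j=2i+1$ it follows from $\dot t_i=-\mu_it_i-b_j\ell_j$. By induction, all the cones $C_j$ are forward invariant.

Put $\epsilon_j=\frac12b_je^{-K}$. On the time interval $[0,1]$ we have
$$
\ell_j\ge\|w\|-\alpha_j\ge e^{-K}\|w(0)\|-\alpha_j(0).
$$
So (4.4) shows that a trajectory in $C_j$ with
$$
\alpha_j<\epsilon_j\|w\| \tag{4.5}
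$$
reaches $C_{j+1}$ within one unit of time.

*Claim.* If $\rho\in I_{\rm f}$, $b_j>0$ and $b_{j+1}=\dots=b_{2n}=0$, then every nonzero trajectory in $C_j$ satisfies (4.5) at some time.

Suppose instead that $\alpha_j\ge\epsilon_j\|w\|>0$ at all times. In each of three cases we find a coordinate whose ratio to $\alpha_j$ is unbounded, which is a contradiction.

*Case $j=0$.* By (4.3), either $\theta\equiv0$ or $\theta\to\Theta^{-1}(\rho)$. Thus eventually $\chi=0$ and $\dot\alpha_0\le-\alpha_0$. Since $\dot t_0\ge-t_0+b_0\alpha_0$, the ratio $t_0/\alpha_0$ eventually has derivative at least $b_0$.

*Case $j=2i>0$.* Write $(p,q,t,\alpha)$ for $(p_i,q_i,t_i,\alpha_{2i})$. Then $\dot t\ge\mu_iQ_t+b_j\alpha$ and $\dot\alpha\le-\mu_iQ_\alpha$. By Lemma 4.1(c), the ratio $t/\alpha$ has derivative at least $b_j$.

*Case $j=2i-1$.* Use the same abbreviations, and put $\beta=b_jt_{i-1}\ge b_j\epsilon_j\|w\|$. Then
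$$
\dot p\ge-\mu_iQ_p+\beta,\qquad \dot q\ge-\mu_iQ_q+\beta,\qquad \dot t=\mu_iQ_t-\beta\quad\text{while }t>0.
$$
Lemma 4.1 gives $|Q_q|\le Kq$, so $q>0$ at positive times. Also $\dot\alpha\ge-\mu_iQ_\alpha$. While $t>\alpha$, part (b) of that lemma gives
$$
\frac{d}{d\tau}\,\frac{t-\alpha}{q}\le-\frac\beta q\le-b_j\epsilon_j .
$$
Hence $t\le\alpha$ from some time on. After that time, part (a) gives
$$
\frac d{d\tau}\,\frac t\alpha\le-\frac\beta\alpha\le-b_j\epsilon_j\qquad\text{while }t>0 .
$$
Hence $t=0$ from some time on. Part (d) then gives $\dot p\ge-\mu_{i-1}p+b_jt_{i-1}$, whereas $\dot t_{i-1}\le-\mu_{i-1}t_{i-1}$. So $p/t_{i-1}$ has derivative at least $b_j$. This proves the claim.

Condition (4.5) is open, while $I_{\rm f}$ and the set of unit vectors in $C_j$ are compact. By continuity and homogeneity of the flow, for each $b_j>0$ there are thus $\tau_j,\delta_j>0$ with the following property. If all later couplings are at most $\delta_j$, then $\Phi^\rho_{\tau_j}(C_j)\subset C_{j+1}$ for every $\rho\in I_{\rm f}$.

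Choose $b_0,b_1,\dots,b_{2n}$ successively subject to these restrictions. At time $\tau_*=\sum_j\tau_j$, only $t_n$ can be nonzero. From then on, $\dot t_n=-\mu_nt_n$. ∎

For the slow factors, choose $\gamma>0$ such that $\chi=4$ within distance $\gamma$ of $\Theta^{-1}(I_{\rm s})$. Let $w'$ denote the part of $w$ outside group $0$. Define the rotation-invariant cone
$$
\Sigma_\rho=\{w\in C:\ s>0,\ |\theta-\Theta^{-1}(\rho)|\le\gamma,\ \|w'\|\le\alpha_0\}.
$$

**Lemma 4.3.** *Let $\bar b$ be sufficiently small, $\rho\in I_{\rm s}$, $w\in\Sigma_\rho$ and $\tau>0$. Then $\Phi^\rho_\tau w$ satisfies the three inequalities defining $\Sigma_\rho$ strictly, and $\alpha_0(\Phi_\tau^\rho w)>e^{-\tau}\alpha_0(w)$.*

*Proof.* By (4.3), $\theta$ moves towards $\Theta^{-1}(\rho)$, so $\chi$ remains equal to $4$. As long as $\|w'\|\le2\alpha_0$, equation (4.3) and the last inequality of Lemma 4.1(c) give
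$$
\dot\alpha_0\ge-(1-a+K\bar b)\alpha_0,\qquad \frac d{d\tau}\|w'\|\le-\|w'\|+K\bar b\,\alpha_0 .
$$
Take $K\bar b\le a/4$. Then $\dot\alpha_0\ge-(1-\frac34a)\alpha_0$, and the ratio $\xi=\|w'\|/\alpha_0$ satisfies $\dot\xi\le\frac a4(1-3\xi)$. All the assertions follow. ∎

We now fix couplings for which Lemmas 4.2 and 4.3 both hold. We take them so small that $\|G(\mathbf e)\|\le2$, where $\mathbf e$ is the unit vector of the coordinate $t_0$.

### 4.3 Realization by p-GADMM

Take $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R^{3n+4}$ and $\sigma=1$. Consider the piecewise linear-quadratic problems
$$
\min\ f(y)+\iota_V(z)\quad\text{s.t.}\quad y-z=0,\qquad f(y)=\tfrac12\max\{0,\langle h_1,y\rangle,\dots,\langle h_l,y\rangle\}^2 . \tag{4.6}
$$
Their iteration maps $F_\rho$ are homogeneous, and are well defined for all $\mathcal S,\mathcal T\succeq0$. Put
$$
\mathcal P(\tilde\omega)=\Pi_C(\tilde z+\tilde x),\qquad \mathcal Ew=(\Pi_Vw,\Pi_Vw,\Pi_{V^\perp}w).
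$$
Both maps are $\sqrt2$-Lipschitz, and $\mathcal P(\mathcal Ew)=w$ on $C$.

The next lemma combines classical averaging with Spingarn's partial inverse [16]. A second-order term of the discretization produces the damping in (4.2), as in the high-resolution equations of Lu [10].

**Lemma 4.4.** *Let $\tau,\eta>0$. For every sufficiently small $\varepsilon>0$ there are a function $f$ as in (4.6), with $\|\operatorname{Prox}_f(\mathbf e)\|\le3\varepsilon^2$, and a number $\delta\in(0,1]$ with the following property. If $0\preceq\mathcal S,\mathcal T\preceq\delta I$, $\rho\in I_{\rm f}\cup I_{\rm s}$ and $k=\lceil\tau/(\rho\varepsilon^2)\rceil$, then for some angle $\varphi$,*
$$
\bigl\|F_\rho^k\tilde\omega-\mathcal EU_\varphi\Phi^\rho_\tau(\mathcal P\tilde\omega)\bigr\|\le\eta\|\tilde\omega\|\qquad\text{for all }\tilde\omega. \tag{4.7}
$$

*Proof.* By homogeneity it suffices to treat bounded starting points. All error terms below are uniform in these points and in $\rho\in I_{\rm f}\cup I_{\rm s}$.

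*Step 1: smoothing.* The saddle subdifferential $\mathcal G$ of $L$ on $C$ is maximal monotone [14] and contains $G+\mathcal N_C$. Its Yosida approximation
$$
G^\nu=\nu^{-1}\bigl(I-(I+\nu\mathcal G)^{-1}\bigr)
$$
is monotone and Lipschitz. It equals $\widehat\nabla L^\nu$, where $L^\nu$ is the saddle Moreau envelope of $L$ [2]. This envelope is a $C^1$ convex-concave function on the whole space, homogeneous of degree two.

Define $G^\nu_\rho$ from $G^\nu$ as in (4.2), and let $\Phi^{\rho,\nu}_\tau$ be the flow of $-G^\nu_\rho$. We claim that
$$
\Phi^{\rho,\nu}_\tau w=\Phi^\rho_\tau(\Pi_Cw)+O(\sqrt\nu). \tag{4.8}
$$

The resolvent $(I+\nu\mathcal G)^{-1}$ maps $w+\nu G(\Pi_Cw)$ to $\Pi_Cw$. Its nonexpansiveness gives
$$
\|G^\nu w-\nu^{-1}(w-\Pi_Cw)\|\le K\|w\|.
$$
The same bound holds for $G_\rho^\nu$, because $\Pi_C$ commutes with $U_\varphi$. The field $\nu^{-1}(I-\Pi_C)$ is monotone, and the flow of its negative at time $t$ is $\Pi_Cw+e^{-t/\nu}(w-\Pi_Cw)$. Hence, at time $\sqrt\nu$, both trajectories in (4.8) are within $O(\sqrt\nu)$ of $\Pi_Cw$.

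Next, for $\xi\in\mathcal G(\hat w)$, monotonicity gives
$$
\langle G^\nu w-\xi,\,w-\hat w\rangle\ge\nu\langle G^\nu w-\xi,\,G^\nu w\rangle\ge-\tfrac\nu4\|\xi\|^2 .
$$
Apply this at the rotated points of the two trajectories, with $\xi$ equal to the value of $G$ plus the bounded normal term of (4.2). Averaging over the angle shows that their squared distance has derivative at most $O(\nu)$. This proves (4.8). Fix $\nu$ so small that this error contributes at most $\eta/3$ to (4.7).

*Step 2: averaging.* Put
$$
\varepsilon_1=\sqrt{2a}\,\varepsilon,\qquad \Psi=\varepsilon_1uv+\varepsilon^2L^\nu,\qquad J_0=(I+\widehat\nabla\Psi)^{-1},
$$
and consider the iteration
$$
\zeta^{j+1}=(1-\rho)\zeta^j+\rho J_0\zeta^j. \tag{4.9}
$$
Since $G^\nu$ is Lipschitz,
$$
J_0=I-\varepsilon_1\Omega+\varepsilon^2(2a\Omega^2-G^\nu)+O(\varepsilon^3).
$$
With $\varphi_j=j\rho\varepsilon_1$, the vectors $w^j=U_{\varphi_j}\zeta^j$ therefore satisfy
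$$
w^{j+1}=w^j-\rho\varepsilon^2\bigl[U_{\varphi_j}G^\nu(U_{-\varphi_j}w^j)-a(2-\rho)\Omega^2w^j\bigr]+O(\varepsilon^3).
$$
Sum over $j_0=\lfloor2\pi/(\rho\varepsilon_1)\rfloor$ consecutive steps, and put $\Delta=j_0\rho\varepsilon^2$, which is of order $\varepsilon$. During these steps $w^j$ moves by $O(\varepsilon)$. The mean over the angles differs from the integral mean by $O(\varepsilon)$. Thus
$$
w^{j+j_0}=w^j-\Delta G^\nu_\rho(w^j)+O(\varepsilon^2)=\Phi^{\rho,\nu}_\Delta w^j+O(\varepsilon^2).
$$
The flow is nonexpansive, so the errors of the $O(1/\varepsilon)$ revolutions at most add up. Hence
$$
\zeta^k=U_{-\varphi_k}\Phi^{\rho,\nu}_\tau\zeta^0+O(\varepsilon). \tag{4.10}
$$

*Step 3: a convex objective.* Define
$$
f_0(y)=\sup_{x\in V^\perp}\{\Psi(\Pi_Vy+x)+\langle x,y\rangle\}.
$$
This function is closed, convex and homogeneous of degree two. The origin is a saddle point of $\Psi$, so $f_0\ge f_0(0)=0$.

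Given $\zeta$, let $w=J_0\zeta$ and $\xi=\widehat\nabla\Psi(w)$. Put
$$
y=\Pi_Vw+\Pi_{V^\perp}\xi,\qquad x=\Pi_V\xi+\Pi_{V^\perp}w .
$$
The supremum defining $f_0(y)$ is attained at $\Pi_{V^\perp}w$, and consequently $x\in\partial f_0(y)$. Since $x+y=\zeta$, we get $y=\operatorname{Prox}_{f_0}(\zeta)$.

For $f=f_0$, $\mathcal S=\mathcal T=0$ and $\zeta^j=\tilde z^j+\tilde x^j$, the scheme (1.2) becomes
$$
y^j=\operatorname{Prox}_{f_0}(\zeta^j),\qquad x^j=\zeta^j-y^j,\qquad z^j=\Pi_V(y^j-x^j).
$$
Therefore $z^j+x^j=J_0\zeta^j$, and $\zeta^j$ obeys (4.9). Moreover $\omega^j=\mathcal E\zeta^j+O(\varepsilon)$, so
$$
\tilde\omega^{j+1}-\mathcal E\zeta^{j+1}=(1-\rho)(\tilde\omega^j-\mathcal E\zeta^j)+O(\varepsilon).
$$
It follows that $\tilde\omega^k=\mathcal E\zeta^k+O(\varepsilon)$. For small $\varepsilon$, (4.8) and (4.10) now give (4.7) for this iteration, with $2\eta/3$ in place of $\eta$.

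For $\zeta=\mathbf e\in V^\perp$ we have $\Pi_Vw=-\Pi_V\xi$. A Yosida approximation is bounded in norm by every value of the original operator at the same point. Hence
$$
\|\operatorname{Prox}_{f_0}(\mathbf e)\|=\|\xi\|\le\|\widehat\nabla\Psi(\mathbf e)\|=\varepsilon^2\|G^\nu\mathbf e\|\le2\varepsilon^2 .
$$

*Step 4: polyhedral approximation and proximal terms.* The function $\sqrt{2f_0}$ is closed and sublinear, so it is the support function of a closed convex set containing $0$. Take a dense sequence $(h_i)$ in this set. The functions $f$ in (4.6) then increase to $f_0$ as $l\to\infty$. They therefore epi-converge, and their proximal mappings converge uniformly on bounded sets [15, Proposition 7.4 and Theorem 12.35].

With proximal terms, the subproblems are
$$
y=\operatorname{Prox}_f\bigl(\zeta-\mathcal S(y-\tilde y)\bigr),\qquad z=\Pi_V\bigl(y-x-\mathcal T(z-\tilde z)\bigr).
$$
As $l\to\infty$ and $\mathcal S,\mathcal T\to0$, the iteration map thus converges to that of Step 3, uniformly on bounded sets. For fixed $\varepsilon$ the number $k$ is bounded. So a large $l$ and a small $\delta$ give both assertions. ∎

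**Theorem 4.1.** *Let $n\ge1$, and let $I_{\rm f},I_{\rm s}\subset(0,2)$ be disjoint nonempty compact sets. For every sufficiently small $\varepsilon>0$ there is a problem (4.6), with $d=9n+12$, whose only KKT point is the origin and whose calmness modulus satisfies*
$$
\frac1{3\varepsilon^2}\le\lambda<\infty .
$$
*Moreover, there is $\delta\in(0,1]$ such that, for $\sigma=1$ and all $0\preceq\mathcal S,\mathcal T\preceq\delta I$,*
$$
1-r(\rho)\ge\tfrac12\left(\tfrac32\right)^n\rho\varepsilon^2\quad(\rho\in I_{\rm f}),
\qquad
1-r(\rho)\le\rho\varepsilon^2\quad(\rho\in I_{\rm s}).
$$
*For each $\rho\in I_{\rm s}$, the asymptotic factor is at least $1-\rho\varepsilon^2$ on a nonempty open cone of starting points.*

*Proof.* Choose $\tau\ge\tau_*$ with $4e^{-\mu_n(\tau-\tau_*)}\le e^{-3\mu_n\tau/4}$. We apply Lemma 4.4 with some $\eta\le\frac12e^{-3\mu_n\tau/4}$, which is restricted further below, independently of $\varepsilon$.

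Let $\rho\in I_{\rm f}$. Lemma 4.2 and (4.7) give
$$
\|F^k_\rho\tilde\omega\|\le e^{-3\mu_n\tau/4}\|\tilde\omega\|\qquad\text{for all }\tilde\omega.
$$
KKT points are fixed points of $F_\rho$, so the origin is the only one. Furthermore, for small $\varepsilon$,
$$
r(\rho)\le e^{-3\mu_n\tau/(4k)}\le1-\tfrac12\mu_n\rho\varepsilon^2 .
$$

The mapping $\mathcal R$ is continuous and homogeneous, and it vanishes only at the origin. Hence $\lambda<\infty$. Since $\|\mathcal R(0,0,\mathbf e)\|=\|\operatorname{Prox}_f(\mathbf e)\|\le3\varepsilon^2$, we also have $\lambda\ge1/(3\varepsilon^2)$.

Now let $\rho\in I_{\rm s}$, and consider the cone
$$
\mathcal D_\rho=\{\tilde\omega:\ \mathcal P\tilde\omega\in\Sigma_\rho,\ \|\tilde\omega\|\le2\|\mathcal P\tilde\omega\|\}.
$$
For $\tilde\omega\in\mathcal D_\rho$ and any angle $\varphi$, put $\hat\omega=\mathcal EU_\varphi\Phi_\tau^\rho(\mathcal P\tilde\omega)$. By Lemma 4.3, this point lies in the interior of $\mathcal D_\rho$, and
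$$
\alpha_0(\mathcal P\hat\omega)>e^{-\tau}\alpha_0(\mathcal P\tilde\omega).
$$
Here the condition $\mathcal P\hat\omega\in C$ is automatic, and all the other inequalities are strict.

The triples $(\rho,\varphi,\tilde\omega)$ with $\rho\in I_{\rm s}$, $\varphi\in[0,2\pi]$, $\tilde\omega\in\mathcal D_\rho$ and $\|\tilde\omega\|=1$ form a compact set. So, for small $\eta$, (4.7) implies
$$
F_\rho^k\tilde\omega\in\mathcal D_\rho,\qquad \alpha_0(\mathcal PF^k_\rho\tilde\omega)\ge e^{-\tau}\alpha_0(\mathcal P\tilde\omega)\qquad(\tilde\omega\in\mathcal D_\rho).
$$
By iteration, every sequence started in $\mathcal D_\rho$ has asymptotic factor at least $e^{-\tau/k}\ge1-\rho\varepsilon^2$. ∎

For $0\prec\mathcal S,\mathcal T\preceq\delta I$, these examples satisfy Assumption 2.1 and have $\Gamma=1$. They can therefore be compared directly with Theorem 3.1.

**Corollary 4.1.** *Fix distinct $\rho,\rho'\in(0,2)$. Consider all problems and parameters of total dimension at most $d$ that satisfy Assumption 2.1, $\lambda<\infty$ and $\Gamma=1$. Over this class, as $d\to\infty$,*
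$$
\sup\ \lambda\,\bigl(1-r(\rho)\bigr)=2^{\Theta(d)},\qquad
\sup\ \frac{1-r(\rho)}{1-r(\rho')}=2^{\Theta(d)} .
$$
*Both statements remain true if the class is restricted to piecewise linear-quadratic problems.*

*Proof.* Theorem 3.1 gives the upper bounds. For the lower bounds, apply Theorem 4.1 with $I_{\rm f}=\{\rho\}$, $I_{\rm s}=\{\rho'\}$, $n=\lfloor(d-12)/9\rfloor$ and $\mathcal S=\mathcal T=\delta I$. The two quantities are then at least $\frac\rho6(3/2)^n$ and $\frac{\rho}{2\rho'}(3/2)^n$. ∎

Letting $\varepsilon\to0$ with $n$ fixed shows that the power of $\lambda$ in (3.4) cannot be increased. Theorem 4.1 also allows $\mathcal S=\mathcal T=0$, so the examples apply to the generalized ADMM without proximal terms as well.

## 5 Conclusion

For semialgebraic problems with a unique KKT point and positive definite proximal terms, the calmness modulus limits the asymptotic rate of p-GADMM on every instance. No refinement of the analysis and no constant relaxation factor in $(0,2)$ can guarantee a factor below $1-2^{O(d)}\kappa/\lambda$. Piecewise linear-quadratic examples show that the exponential is necessary. They also show that the largest possible gain from changing the relaxation factor is exponential in the dimension.

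We have not determined the base of either exponential, and our bounds on it are far apart. The examples concern asymptotic rates: we do not estimate their number of pieces or the length of their transients. Problems with several KKT points are not covered.
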